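# Intrinsic Volumes and the Smoothed Complexity of the Symmetric ADMM for Nonconvex Separable Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetric alternating direction method of multipliers on nonconvex two-block problems with $m$ constraints and one smooth block, when the linear term of the objective is perturbed by Gaussian noise of standard deviation $\sigma$. The dual step sizes lie in an explicit domain, and the penalty $\beta$ is a sufficiently large multiple of the Lipschitz constant. No error bound or Kurdyka–Łojasiewicz property is assumed. Consider the runs that stay in a convex set $\mathcal Z$ of diameter $D$ and have a bounded first residual, and let a matrix $Q\succeq0$ bound the negative curvature of the problem. We prove that the largest number of iterations with KKT residual above $\varepsilon$ has expectation
$$O\big((1+m^{3/2}\beta D/\sigma)\;\mathcal W(2Q\mathcal Z/\sigma)\,\log(1/\varepsilon)\big),$$
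where $\mathcal W$ is the Wills functional, a weighted sum of intrinsic volumes. The bound is polynomial in $m$ and $1/\sigma$ when $Q$ has bounded rank. For $\sigma\le\beta D$ and every convex shape of $Q\mathcal Z$ of positive dimension below $m$, we construct problems that attain it within a factor $O(m^{3/2})$ as $\varepsilon\to0$, from starting points that depend on the noise. The upper bound also holds for an inexact method with small relative errors.

*2020 Mathematics Subject Classification.* 90C26, 90C60, 65K05, 52A39.

*Key words and phrases.* Symmetric ADMM, nonconvex minimization, smoothed analysis, Wills functional, near-critical values, relative error criteria.

## 1. Introduction

This paper concerns the family of problems
$$\min\ f(x)+g(y)-\langle v,y\rangle\qquad\text{s.t.}\quad Ax-y-c=0, \tag{1}$$
indexed by $v\in\mathbb R^m$. Here $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, $g:\mathbb R^m\to\mathbb R$ has an $L$-Lipschitz gradient with $L>0$, $A\in\mathbb R^{m\times n}$ and $c\in\mathbb R^m$. An invertible matrix in front of $y$ can be removed by a change of variable. The vector $v$ models noise in the data. For example, if $g=\frac12\|\cdot\|^2$, then (1) is the minimization of $f(x)+\frac12\|Ax-(c+v)\|^2$.

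With the augmented Lagrangian
$$L_\beta(x,y,\lambda)=f(x)+g(y)-\langle v,y\rangle-\langle\lambda,Ax-y-c\rangle+\tfrac\beta2\|Ax-y-c\|^2,$$
the symmetric ADMM reads
$$\begin{aligned}
x^{k+1}&\in\arg\min_x L_\beta(x,y^k,\lambda^k),\\
\lambda^{k+\frac12}&=\lambda^k-\alpha\beta(Ax^{k+1}-y^k-c),\\
y^{k+1}&=\arg\min_y L_\beta(x^{k+1},y,\lambda^{k+\frac12}),\\
\lambda^{k+1}&=\lambda^{k+\frac12}-\theta\beta(Ax^{k+1}-y^{k+1}-c).
\end{aligned}\tag{2}$$
We take the step sizes from
$$\mathcal D=\{(\alpha,\theta)\mid 0<\alpha+\theta<2,\ \ \alpha+\theta-2<2\alpha\theta<\alpha+\theta\}. \tag{3}$$
This domain contains the classical ADMM with any dual step in $(0,2)$, and the strictly contractive Peaceman–Rachford method $\alpha=\theta\in(0,1)$.

For convex problems, scheme (2) was analyzed in [9, 10]. For nonconvex problems, Wu, Li, Wang and Han [20] proved convergence when $\theta=1$ under the Kurdyka–Łojasiewicz (KL) property [3]. See [17, 19, 21] for related results on the ADMM. Jia, Gao, Cai and Han [11] allowed both step sizes to vary and obtained two results for bounded sequences. For arbitrary $f$, they proved an $O(1/\sqrt k)$ rate, that is, a complexity of $O(\varepsilon^{-2})$. For convex $f$, they proved local linear convergence under an error bound and a separation of critical values in the sense of Luo and Tseng [12].

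These results leave open how long the method takes to reach high accuracy on a typical problem. The linear rate depends on an unknown error bound constant, and it starts after an unknown number of iterations. Genericity theorems [6, 7] give regularity for almost every linear perturbation of semialgebraic or convex problems, but they are qualitative.

Smoothed analysis [16] makes the question quantitative: an adversary chooses the problem, and the data are then perturbed at random. In this model, Anagnostides and Sandholm [1] obtained bounds that are polynomial in the dimension and logarithmic in the accuracy for matrix games. Cortild and Cartis [5] obtained, among other results, a logarithmic bound for gradient descent on convex functions under Wishart perturbations, which add strong convexity. The perturbation in (1) leaves the curvature unchanged.

Our purpose is to identify the quantity that governs the smoothed complexity of (2) on nonconvex problems. Let $v\sim N(0,\sigma^2I)$ and $(\alpha,\theta)\in\mathcal D$, and let $\beta/L$ exceed a constant depending only on $(\alpha,\theta)$. Consider the runs for which $Ax^k-c$ stays in a compact convex set $\mathcal Z$ of diameter at most $D$, and whose first primal residual is at most $R$, where $R\ge D$. Let $N_\varepsilon(v)$ be the largest number of iterations with KKT residual above $\varepsilon$ in any such run. We consider two cases:

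- If $f$ is arbitrary, put $Q=(\beta+L)I$.
- If $f$ is convex, let $Q\succeq0$ be any matrix for which $g+\frac12\langle Q\,\cdot,\cdot\rangle$ is convex.

Theorem 3.5 states that
$$\mathbb E\,N_\varepsilon\le C(\alpha,\theta)\Big(1+\frac{m^{3/2}\beta D}{\sigma}\Big)\,\mathcal W\Big(\frac{2Q\mathcal Z}{\sigma}\Big)\log\Big(2+\frac{\beta R}{\varepsilon}\Big). \tag{4}$$
Here $\mathcal W(K)=\sum_j(2\pi)^{-j/2}V_j(K)$, and $V_j$ is the $j$th intrinsic volume. The bound counts all iterations, including those spent near saddle points.

The Wills functional in (4) is unavoidable, and so is the factor $2$ inside it. Let $1\le q<m$ and $\sigma\le\beta D$, and let $\mathcal Z_0\subset\mathbb R^q$ be any compact convex set of diameter at most $D/2$. Theorem 4.3 gives a problem with convex $f$, concave quadratic $g$ and $Q\mathcal Z=L\mathcal Z_0\times\{0\}$ for which
$$\liminf_{\varepsilon\to0}\frac{\mathbb E\,N_\varepsilon}{\log(1/\varepsilon)}\ge\frac{\sqrt{m-q}\,\beta D}{440\,\sigma}\,\mathcal W\Big(\frac{2Q\mathcal Z}{\sigma}\Big). \tag{5}$$
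As is customary for local search [2], the worst starting point is chosen after the perturbation. This strengthens (4), but it means that (5) makes no claim about a starting point fixed in advance.

For convex $f$, the two bounds have the following consequences for the worst-case coefficient of $\log(1/\varepsilon)$ (Corollaries 3.6 and 4.4).

- If $Q$ has fixed rank $q$ with $1\le q<m$, the coefficient is polynomial in $m$, and its exact order as $\sigma\to0$ is $\sigma^{-(q+1)}$.
- If the rank is unrestricted and $1\le\beta D/\sigma\le m^{O(1)}$, the coefficient is polynomial in $m$ if and only if $LD/\sigma=O(\log m/\sqrt m)$.
- If $\mathcal Z$ is a simplex, as in copositivity and clique problems, the much weaker condition $LD/\sigma=O(\sqrt{\log m})$ suffices in the same regime.

To our knowledge, no earlier work relates the iteration complexity of a splitting method to intrinsic volumes. The main tool is an estimate for the near-critical values of an arbitrary function under a random linear perturbation (Lemma 3.4). The study of near-critical values goes back to Yomdin [22]. Our proof uses Minty's parametrization [14], as do the genericity arguments of [7], and an integral of Kac–Rice type [4]. The new step is to compare this integral with the number of separated near-critical values at a fixed scale, with only a polynomial loss in the dimension. The same functional $\mathcal W$ gives the minimax regret in Gaussian universal coding [15].

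Section 2 contains definitions and facts on $\mathcal W$. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 treats the inexact method, and Section 6 concludes.

## 2. Preliminaries

We write $\|z\|_Q^2=\langle Qz,z\rangle$ and $\Delta z^k=z^k-z^{k-1}$. The closed unit ball is $\mathbb B$, the limiting subdifferential is $\partial$, and $\gamma_\sigma$ is the density of $N(0,\sigma^2I)$ in the dimension at hand. The reduced objective of (1) is $\varphi_v=\varphi-\langle v,\cdot\rangle$, where
$$\varphi=F+g,\qquad F(z)=\inf\{f(x)\mid Ax-c=z\}.$$
Note that $\varphi$ does not depend on $v$.

A *run* is an infinite sequence generated by (2), from any $(y^0,\lambda^0)$ and with any choice of minimizers. For $k\ge1$ put
$$z^k=Ax^k-c,\qquad a^k=z^k-y^k,\qquad \xi^k=\lambda^{k-1}-\beta(z^k-y^{k-1}).$$
The $x$-step gives $A^T\xi^k\in\partial f(x^k)$. We therefore measure the violation of the KKT conditions by
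$$r_k=\|\xi^k-\lambda^k\|+\|\nabla g(y^k)-v+\lambda^k\|+\beta\|a^k\|. \tag{6}$$
In particular, $\operatorname{dist}(A^T\lambda^k,\partial f(x^k))\le\|A\|r_k$.

**Definition 2.1.** Fix a nonempty compact convex set $\mathcal Z\subset\mathbb R^m$ and numbers $R\ge D>0$ with $\operatorname{diam}\mathcal Z\le D$. A run is *admissible* if $\|a^1\|\le R$ and $z^k\in\mathcal Z$ for all $k\ge1$. We let $N_\varepsilon(v)$ be the supremum of $\#\{k\ge1\mid r_k>\varepsilon\}$ over all admissible runs, and $0$ if there is none.

Every bounded run is admissible for suitable $\mathcal Z,D,R$. The condition $z^k\in\mathcal Z$ is automatic if $A(\operatorname{dom}f)-c\subset\mathcal Z$. Our upper bounds on expectations are proved for Borel majorants and our lower bounds for Borel minorants, so the measurability of $N_\varepsilon$ plays no role.

**Definition 2.2.** The *Wills functional* and the *Gaussian width* of a nonempty compact convex set $K\subset\mathbb R^m$ are
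$$\mathcal W(K)=(2\pi)^{-m/2}\int_{\mathbb R^m}e^{-\operatorname{dist}(w,K)^2/2}\,dw,\qquad \operatorname{gw}(K)=\mathbb E\max_{z\in K}\langle\zeta,z\rangle,$$
where $\zeta\sim N(0,I)$.

By scaling,
$$\mathcal W(K/\sigma)=\int\max_{z\in K}\gamma_\sigma(w-z)\,dw. \tag{7}$$
The functional is monotone under inclusion, invariant under rigid motions, and at least $1$. For a box with side lengths $l_i$, the integral factorizes and equals $\prod_i(1+l_i/\sqrt{2\pi})$. We use two classical facts, stated in our normalization.

**Lemma 2.3.** *Let $K$ be nonempty, compact and convex.*

(i) (Hadwiger [8]) *$\mathcal W(K)=\sum_{j=0}^{\dim K}(2\pi)^{-j/2}V_j(K)$. Hence $\mathcal W(K)$ does not depend on the ambient dimension, and $\mathcal W(tK)\le t^{\dim K}\mathcal W(K)$ for $t\ge1$.*

(ii) (McMullen [13]; see also Vitale [18]) *$\mathcal W(K)\le e^{\operatorname{gw}(K)}$.*

We also need to control parallel sets.

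**Lemma 2.4.** *For nonempty compact convex $K\subset\mathbb R^m$ and $t\ge0$, we have $\mathcal W(K+t\mathbb B)\le e^{t\sqrt m}\,\mathcal W(K)$.*

*Proof.* We may assume $0\in K$. Let $P_t$ be the projection onto $K+t\mathbb B$, and put $d_t(w)=\|w-P_tw\|=(\operatorname{dist}(w,K)-t)_+$. The gradient of $d_t^2/2$ is $w-P_tw$, and $\langle w,w-P_tw\rangle\ge d_t(w)^2$. Integrating the divergence of $we^{-d_t^2/2}$ gives
$$\int d_t^2e^{-d_t^2/2}\le m\int e^{-d_t^2/2}.$$
By the Cauchy–Schwarz inequality,
$$\frac{d}{dt}\int e^{-d_t^2/2}=\int d_te^{-d_t^2/2}\le\sqrt m\int e^{-d_t^2/2}.$$
Integration in $t$ proves the claim. ∎

## 3. The smoothed complexity of the symmetric ADMM

We work under the following conditions.

**Assumption 3.1.**

1. $(\alpha,\theta)\in\mathcal D$.
2. $\beta\ge\beta_0L$, where $\beta_0=\beta_0(\alpha,\theta)\ge2$ is the constant of Lemma 3.3.
3. $Q$ is symmetric positive semidefinite, and either (a) $Q=(\beta+L)I$, or (b) $\varphi+\frac12\|\cdot\|_Q^2$ is convex.

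Case (a) places no restriction on the problem. Case (b) holds when $f$ and $g+\frac12\|\cdot\|_Q^2$ are convex. In particular, it holds with $Q=LI$ for every convex $f$.

**Remark 3.2.** The domain $\mathcal D$ contains every pair admitted in [11] that has $\alpha+\theta<2$. Those pairs satisfy $\theta\in(0,2)$, $\alpha+\theta>0$, $|\theta-1|<1+\alpha$ and
$$\frac{\alpha+\theta}2-\alpha\theta>\frac{6\alpha^2(\theta-1)^2}{(1+\alpha-|\theta-1|)^2}.$$
Suppose that $2\alpha\theta\le\alpha+\theta-2<0$. Then $-1<\alpha<0$, $\theta>1$ and $1+\alpha-(\theta-1)\le2|\alpha|(\theta-1)$. The right side above is then at least $3/2$, while the left side is below $1+|\alpha|-\alpha^2\le5/4$, a contradiction.

Pairs with $\alpha+\theta\ge2$ have to be excluded: if $\operatorname{dom}f$ is a point and $g=0$, then $a^{k+1}=(1-\alpha-\theta)a^k$. We do not optimize $\beta_0$, which may exceed the threshold in [11].

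The first lemma is a descent estimate of the usual kind; compare [11, Lemma 3.6]. For $k\ge2$ put
$$u^k=\xi^k+\nabla g(z^k),\qquad \delta_k=\big(\|a^{k-1}\|^2+\|\Delta z^k\|^2\big)^{1/2}.$$

**Lemma 3.3.** *For $(\alpha,\theta)\in\mathcal D$ there are positive constants $\beta_0,\mu_0,C_1$, depending only on $(\alpha,\theta)$, with the following property. Under Assumption 3.1, every run admits real numbers $E_1,E_2,\dots$ such that, for all $k\ge2$:*

(i) *$\varphi(z^k)$ is finite, and $\varphi(z)\ge\varphi(z^k)+\langle u^k,z-z^k\rangle-\frac12\|z-z^k\|_Q^2$ for all $z$;*

(ii) *$\|u^k-v\|+r_k\le C_1\beta\delta_k$;*

(iii) *$E_k\le E_{k-1}-\mu_0\beta\delta_k^2$ and $0\le E_k-\varphi_v(z^k)\le C_1\beta\delta_k^2$;*

(iv) *$\delta_k\le C_1R$ if the run is admissible.*

*Proof.* (i) Expanding the objective of the $x$-step around $z^k$ gives, for all $x$ and all $k\ge1$,
$$f(x)\ge f(x^k)+\langle\xi^k,A(x-x^k)\rangle-\tfrac\beta2\|A(x-x^k)\|^2. \tag{8}$$
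Hence $F(z^k)=f(x^k)$. Adding the lower quadratic bound for $g$ at $z^k$, we get
$$\varphi(z)\ge\varphi(z^k)+\langle u^k,z-z^k\rangle-\tfrac{\beta+L}2\|z-z^k\|^2. \tag{9}$$
This is (i) in case (a). In case (b), (9) shows that $u^k+Qz^k$ is a Fréchet subgradient of the convex function $\varphi+\frac12\|\cdot\|_Q^2$ at $z^k$. It is then a subgradient in the sense of convex analysis, which is (i).

(ii) The constants in $O(\cdot)$ depend only on $(\alpha,\theta)$. Put
$$\ell=L/\beta\le\tfrac12,\quad b=1-\alpha-\theta,\quad a=a^{k-1},\quad d=\Delta z^k,\quad e=\tfrac1\beta\big(\nabla g(y^k)-\nabla g(y^{k-1})\big).$$
For every $j\ge1$, the $y$-step and the last line of (2) give
$$\lambda^{j-\frac12}=v-\nabla g(y^j)+\beta a^j,\qquad \lambda^j=v-\nabla g(y^j)+(1-\theta)\beta a^j. \tag{10}$$
Since $z^k-y^{k-1}=d+a$, the second line of (2) and the definition of $\xi^k$ become
$$a^k=ba-\alpha d+e,\qquad \xi^k=v-\nabla g(y^{k-1})-\beta(d+\theta a). \tag{11}$$
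Now $\Delta y^k=(1+\alpha)d+(1-b)a-e$ and $\|e\|\le\ell\|\Delta y^k\|$. Thus $\|\Delta y^k\|=O(\delta_k)$, $\|e\|=O(\ell\delta_k)$ and $\|a^k\|=O(\delta_k)$. Moreover,
$$u^k-v=-\beta(d+\theta a)+O(L\delta_k). \tag{12}$$
Assertion (ii) follows from (10)–(12).

(iii) Let $E_k=\varphi_v(z^k)+\kappa\beta\|a^k\|^2$, with $\kappa>0$ to be chosen. The second assertion is then clear. Taking $z=z^{k-1}$ in (9) and using (11) and (12), we obtain
$$\frac{E_{k-1}-E_k}{\beta}\ge\tfrac12\|d\|^2+\theta\langle a,d\rangle+\kappa\|a\|^2-\kappa\|ba-\alpha d\|^2-O(\ell\delta_k^2). \tag{13}$$
The quadratic form in $(a,d)$ has the matrix
$$\begin{pmatrix}\kappa(1-b^2)&\frac\theta2+\kappa b\alpha\\ \frac\theta2+\kappa b\alpha&\frac12-\kappa\alpha^2\end{pmatrix}.$$
Its first entry is positive because $|b|<1$. Its determinant is $-\alpha^2\kappa^2+c_1\kappa-\theta^2/4$, where $c_1=\frac{1-b^2}2-b\alpha\theta$. By (3),
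$$c_1-\alpha\theta=(1+b)\big(\tfrac{1-b}2-\alpha\theta\big)>0,\qquad c_1+\alpha\theta=(1-b)\big(\tfrac{1+b}2+\alpha\theta\big)>0.$$
So the determinant is positive for $\kappa=c_1/(2\alpha^2)$ if $\alpha\ne0$, and for $\kappa=\theta^2/c_1$ if $\alpha=0$. Let $2\mu_0>0$ be the smallest eigenvalue of the matrix. For $\beta_0$ large, the last term of (13) is at most $\mu_0\delta_k^2$ in size, which proves (iii).

(iv) In an admissible run $\|d\|\le D$, so (11) gives $\|a^k\|\le(|b|+O(\ell))\|a^{k-1}\|+O(D)$. For $\beta_0$ large, the coefficient is at most $(1+|b|)/2<1$. Hence $\|a^k\|=O(R)$ for all $k$. ∎

We now come to the central estimate, which does not involve the algorithm. Let $G$ be the set of pairs $(z,u)\in\mathcal Z\times\mathbb R^m$ such that $\varphi(z)$ is finite and
$$\varphi(z')\ge\varphi(z)+\langle u,z'-z\rangle-\tfrac12\|z'-z\|_Q^2\qquad\text{for all }z'\in\mathcal Z. \tag{14}$$
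For $t>0$, the set of *$t$-critical values* of $\varphi_v$ is
$$\mathcal V_t(v)=\{\varphi_v(z)\mid (z,u)\in G,\ \|u-v\|\le t\}.$$
Finally, put
$$\eta=\lambda_{\min}(Q)+\frac{\sigma}{D\sqrt m}.$$

**Lemma 3.4.** *Let $\varphi$ be any extended-real-valued function, and let $Q\succeq0$. For every $t>0$ there is a Borel function $J_t:\mathbb R^m\to[0,\infty]$ such that:*

(i) *whenever $J_t(v)<\infty$, the set $\mathcal V_t(v)$ is covered by at most $25J_t(v)$ intervals of length $50mt^2/\eta$;*

(ii) *$\mathbb E\,J_t(v)\le e^2\,\mathcal W(2Q\mathcal Z/\sigma)$ for $v\sim N(0,\sigma^2I)$.*

*Proof.* We may assume $G\neq\emptyset$. Put $M=Q+\frac{\sigma}{D\sqrt m}I$, so that $\lambda_{\min}(M)=\eta$, and write $\|\cdot\|_*=\|\cdot\|_{M^{-1}}$.

*Step 1: a nonexpansive parametrization of $G$.* Define $\Phi=+\infty$ outside $\mathcal Z$, and
$$\Phi(z')=\sup_{(z,u)\in G}\big\{\varphi(z)+\tfrac12\|z\|_M^2+\langle u+Mz,z'-z\rangle\big\}\qquad(z'\in\mathcal Z).$$
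By (14), $\Phi\le\varphi+\frac12\|\cdot\|_M^2$ on $\mathcal Z$. Equality holds at $z$ whenever $(z,u)\in G$, and then $u+Mz\in\partial\Phi(z)$. In particular, $\Phi$ is proper, closed and convex. For $w\in\mathbb R^m$ let
$$Z(w)=\arg\min_z\big\{\Phi(z)+\tfrac12\|z\|_M^2-\langle w,z\rangle\big\}\in\mathcal Z,\qquad U(w)=w-2MZ(w).$$
Since $w-MZ(w)\in\partial\Phi(Z(w))$, monotonicity gives
$$\langle w-w',Z(w)-Z(w')\rangle\ge\|Z(w)-Z(w')\|_M^2.$$
The Cauchy–Schwarz inequality and an expansion of the square now yield
$$\|Z(w)-Z(w')\|_M\le\|w-w'\|_*,\qquad\|U(w)-U(w')\|_*\le\|w-w'\|_*. \tag{15}$$
If $(z,u)\in G$ and $w=u+2Mz$, then $Z(w)=z$ and $U(w)=u$.

Put $\tau=t/\sqrt\eta$ and $s=\sqrt m\,\tau$. Let $\Psi$ be the density of $N(0,s^2M)$, which is proportional to $\exp(-\|\cdot\|_*^2/(2s^2))$. We define
$$J_t(v)=\int_{\mathbb R^m}\Psi(U(w)-v)\,dw.$$

*Step 2: proof of* (ii). The maps $Z$ and $U$ do not depend on $v$. By Tonelli's theorem and (7),
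$$\mathbb E\,J_t=\int\Psi(p)\int\gamma_\sigma\big(w-p-2MZ(w)\big)\,dw\,dp\le\mathcal W(2M\mathcal Z/\sigma).$$
The set $2M\mathcal Z/\sigma$ lies in a translate of $2Q\mathcal Z/\sigma+(2/\sqrt m)\mathbb B$. Lemma 2.4 gives (ii).

*Step 3: proof of* (i). Let $(z_i,u_i)\in G$, $i=1,\dots,N$, satisfy $\|u_i-v\|\le t$ and
$$\varphi_v(z_{i+1})-\varphi_v(z_i)\ge25s^2\qquad(1\le i<N).$$
Put $w_i=u_i+2Mz_i$. Since $\|u_i-v\|_*\le\tau$, inequalities (14) and (15) give
$$|\varphi_v(z_i)-\varphi_v(z_j)|\le\tau\|z_i-z_j\|_M+\tfrac12\|z_i-z_j\|_M^2\le\tfrac12\tau^2+\|w_i-w_j\|_*^2.$$
Therefore
$$\|w_i-w_j\|_*^2\ge24s^2|i-j|. \tag{16}$$

Let $\Omega_i$ be the set of points strictly closer to $w_i$ than to every other $w_j$ in the norm $\|\cdot\|_*$. These sets are disjoint. Write $w=w_i+sM^{1/2}\zeta$. By (15), $\|U(w)-v\|_*\le s\|\zeta\|+\tau$. Hence, if $\|\zeta\|\le2\sqrt m$,
$$\Psi(U(w)-v)\ge\Psi(w-w_i)\exp\Big(-\frac{\|\zeta\|}{\sqrt m}-\frac1{2m}\Big)\ge e^{-5/2}\,\Psi(w-w_i).$$

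Under the density $\Psi(w-w_i)$, the vector $\zeta$ is standard Gaussian. Markov's inequality gives $\mathbb P(\|\zeta\|>2\sqrt m)\le\frac14$. The complement of $\Omega_i$ is a union of half-spaces, so (16) gives
$$\mathbb P(w\notin\Omega_i)\le\sum_{j\ne i}\exp\Big(-\frac{\|w_i-w_j\|_*^2}{8s^2}\Big)\le2\sum_{l\ge1}e^{-3l}<\frac14.$$
It follows that
$$\int_{\Omega_i}\Psi(U(w)-v)\,dw\ge\tfrac12e^{-5/2}>\tfrac1{25}.$$
Summing over $i$, we get $N\le25J_t(v)$. Now take a maximal $25s^2$-separated subset of $\mathcal V_t(v)$. The intervals of length $50s^2=50mt^2/\eta$ centered at its points cover $\mathcal V_t(v)$. ∎

The main theorem follows by combining the two lemmas.

**Theorem 3.5.** *Suppose that Assumption 3.1 holds and $v\sim N(0,\sigma^2I)$. Then, for every $\varepsilon>0$,*
$$\mathbb E\,N_\varepsilon\le C\Big(1+\frac{m\beta}{\eta}\Big)\,\mathcal W\Big(\frac{2Q\mathcal Z}\sigma\Big)\log\Big(2+\frac{\beta R}{\varepsilon}\Big), \tag{17}$$
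*where $C$ depends only on $(\alpha,\theta)$. One always has $m\beta/\eta\le m^{3/2}\beta D/\sigma$, and in case (a) also $m\beta/\eta\le m$.*

*Proof.* Fix $\delta>0$ and put $t=C_1\beta\delta$. For an admissible run, let
$$I(\delta)=\{k\ge2\mid\delta/2<\delta_k\le\delta\}.$$
By Lemma 3.3(i) and (ii), $\varphi_v(z^k)\in\mathcal V_t(v)$ for $k\in I(\delta)$. By Lemmas 3.3(iii) and 3.4(i), the numbers $E_k$ with $k\in I(\delta)$ lie in at most $25J_t(v)$ intervals of length
$$50mC_1^2\beta^2\delta^2/\eta+C_1\beta\delta^2.$$
On the other hand, if $k<k'$ both belong to $I(\delta)$, then
$$E_k-E_{k'}\ge E_{k'-1}-E_{k'}\ge\mu_0\beta\delta^2/4.$$
Consequently there is $C_2=C_2(\alpha,\theta)$ such that
$$\#I(\delta)\le C_2(1+m\beta/\eta)\,J_{C_1\beta\delta}(v). \tag{18}$$
The right side does not depend on the run.

If $k\ge2$ and $r_k>\varepsilon$, then $\varepsilon/(C_1\beta)<\delta_k\le C_1R$ by Lemma 3.3(ii) and (iv). So $k\in I(2^{-j}C_1R)$ for some integer $j\ge0$ with $2^j<C_1^2\beta R/\varepsilon$. There are $O(\log(2+\beta R/\varepsilon))$ such integers. Sum (18) over them, add $1$ for the index $k=1$, and apply Lemma 3.4(ii). ∎

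The Wills functional in (17) can be estimated directly from the data.

**Corollary 3.6.** *In Theorem 3.5, the factor $\mathcal W(2Q\mathcal Z/\sigma)$ is at most each of the following:*

(i) *$\prod_{i=1}^q(1+\rho_iD/\sigma)$, where $\rho_1,\dots,\rho_q$ are the nonzero eigenvalues of $Q$;*

(ii) *$\exp(2D\|Q\|_F/\sigma)$, where $\|\cdot\|_F$ is the Frobenius norm;*

(iii) *$\exp(2D\|Q\|\sqrt{2\log n_0}/\sigma)$, if $\mathcal Z$ is a polytope with $n_0$ vertices.*

*Proof.* In an eigenbasis of $Q$, the set $2Q\mathcal Z/\sigma$ lies in a box with sides $2\rho_iD/\sigma$. This gives (i). For the other two bounds, translate $\mathcal Z$ so that it contains $0$ and use Lemma 2.3(ii). We have $\operatorname{gw}(Q\mathcal Z)\le D\,\mathbb E\|Q\zeta\|\le D\|Q\|_F$. For a polytope, $\operatorname{gw}(Q\mathcal Z)$ is the expected maximum of $n_0$ centered Gaussian variables with standard deviations at most $D\|Q\|$. This is at most $D\|Q\|\sqrt{2\log n_0}$. ∎

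Estimate (18) also controls the length of the runs, and hence the convergence of the iterates. For nonconvex $f$, that convergence was left open in [11].

**Corollary 3.7.** *Under the assumptions of Theorem 3.5,*
$$\mathbb E\,\sup\sum_{k\ge2}\delta_k\le C'R\,(1+m\beta/\eta)\,\mathcal W(2Q\mathcal Z/\sigma),$$
*where the supremum is over admissible runs and $C'=C'(\alpha,\theta)$. If $A$ has full column rank, then almost surely every admissible run converges to a KKT point of (1).*

*Proof.* Multiply (18) by $\delta=2^{-j}C_1R$, sum over $j\ge0$ and take expectations. This proves the bound.

If $\sum\delta_k<\infty$, then $z^k$ converges, $a^k\to0$ and $r_k\to0$. By (10) and the rank condition, $(x^k,y^k,\lambda^k)$ tends to a feasible point $(x^*,y^*,\lambda^*)$ with $\nabla g(y^*)-v+\lambda^*=0$, and $\xi^k\to\lambda^*$. Since $f$ is lower semicontinuous, (8) passes to the limit and gives $A^T\lambda^*\in\partial f(x^*)$. ∎

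## 4. The lower bound for the symmetric ADMM

Throughout this section, $(\alpha,\theta)\in\mathcal D$, $\beta\ge\beta_0L$, $\sigma\le\beta D$ and $1\le q<m$. We put $\nu=m-q$ and split vectors as $z=(z',z'')\in\mathbb R^q\times\mathbb R^\nu$. Let $\mathcal Z_0\subset\mathbb R^q$ be nonempty, compact and convex, with diameter at most $D/2$. We use the data
$$A=I,\qquad c=0,\qquad g(y)=-\tfrac L2\|y'\|^2,\qquad \mathcal Z=\mathcal Z_0\times\Big[0,\frac{D}{2\sqrt\nu}\Big]^\nu. \tag{19}$$
For every convex $f$, Assumption 3.1 holds with $Q=\operatorname{diag}(LI_q,0)$. We abbreviate
$$W=\mathcal W(2Q\mathcal Z/\sigma)=\mathcal W(2L\mathcal Z_0/\sigma),\qquad \rho=\frac{q}{q+1}L.$$
By Lemma 2.3(i),
$$W\le e\,\mathcal W(2\rho\mathcal Z_0/\sigma). \tag{20}$$

Let $\Phi$ be a proper closed convex function with domain in $\mathcal Z_0$. For a set $S\subset\operatorname{dom}\Phi$, put
$$\mathcal C(S)=\bigcup_{z'\in S}\big(\partial\Phi(z')-\rho z'\big).$$
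Thus $v'\in\mathcal C(S)$ means that $\Phi-\frac\rho2\|\cdot\|^2-\langle v',\cdot\rangle$ has a critical point in $S$. The set $\mathcal C(S)$ is closed when $S$ is compact.

The construction has two parts. We first produce about $W$ critical points on average. We then give each of them its own chance of being badly conditioned.

**Lemma 4.1.** *There are a polyhedral convex function $\Phi$ with domain in $\mathcal Z_0$, and disjoint compact sets $S_1,\dots,S_N\subset\operatorname{dom}\Phi$, such that*
$$\sum_{i=1}^N\mathbb P\big(v'\in\mathcal C(S_i)\big)\ge\frac{W}{2e}.$$

*Proof.* Choose polytopes $P_j\subset\mathcal Z_0$ converging to $\mathcal Z_0$ in the Hausdorff distance. Choose polyhedral convex functions $\Phi_j$ with domain $P_j$ and $|\Phi_j-\frac\rho2\|\cdot\|^2|\le1/j$ on $P_j$. Let $Z_j(w)$ minimize $\Phi_j+\frac\rho2\|\cdot\|^2-\langle w,\cdot\rangle$.

Every cluster point of $Z_j(w)$ minimizes $\rho\|\cdot\|^2-\langle w,\cdot\rangle$ over $\mathcal Z_0$. Hence $\|w-2\rho Z_j(w)\|\to\operatorname{dist}(w,2\rho\mathcal Z_0)$. By Fatou's lemma, (7) and (20), we can fix $j$ so that $\Phi=\Phi_j$ and $Z=Z_j$ satisfy
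$$\int_{\mathbb R^q}\gamma_\sigma\big(w-2\rho Z(w)\big)\,dw>\frac W{2e}. \tag{21}$$

Partition $\operatorname{dom}\Phi$ into sets $T_1,\dots,T_N$ according to which affine pieces and constraints are active. Each $T_i$ is given by finitely many linear equations and strict inequalities. On $T_i$, the subdifferential $\partial\Phi$ is a fixed polyhedron $K_i$. We have $Z(w)\in T_i$ exactly when $w\in K_i+\rho T_i$, so these sets partition $\mathbb R^q$.

Let $z_1,z_2\in T_i$ and $\xi_1,\xi_2\in K_i$. Both $\xi_1$ and $\xi_2$ are subgradients at both points, so monotonicity gives $\langle\xi_1-\xi_2,z_1-z_2\rangle=0$. Therefore the map
$$w=\xi+\rho z\ \longmapsto\ \xi-\rho z=w-2\rho Z(w)$$
is an isometry of $K_i+\rho T_i$ onto $K_i-\rho T_i=\mathcal C(T_i)$. It preserves Lebesgue measure, so the integral in (21) equals $\sum_i\mathbb P(v'\in\mathcal C(T_i))$.

Each $T_i$ is an increasing union of compact sets, and (21) is strict. So sufficiently large compact sets $S_i\subset T_i$ have the required property. ∎

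Recall that $b=1-\alpha-\theta$. By (3), $\alpha\theta/(1-b)<\frac12$. We can thus fix $c_0=c_0(\alpha,\theta)\in(0,\frac18]$ such that
$$\varrho>b\quad\text{and}\quad\frac{\alpha\theta}{\varrho-b}\le\frac12\qquad\text{for all }\varrho\in[1-4c_0,1]. \tag{22}$$

**Lemma 4.2.** *Let $\Phi$ be proper, closed and convex with domain in $\mathcal Z_0$, and let $S_1,\dots,S_N\subset\operatorname{dom}\Phi$ be disjoint compact sets. There are a proper closed convex $f$ with domain in $\mathcal Z$ and an event $\mathcal E$ with*
$$\mathbb P(\mathcal E)\ge\frac{c_0}{10N}\sum_{i=1}^N\mathbb P\big(v'\in\mathcal C(S_i)\big) \tag{23}$$
*such that, for every $v\in\mathcal E$, some convergent admissible run satisfies*
$$\liminf_{\varepsilon\to0}\frac{\#\{k\mid r_k>\varepsilon\}}{\log(1/\varepsilon)}\ge\frac{N\sqrt\nu\,\beta D}{8c_0\sigma}. \tag{24}$$

*Proof.* *Step 1: the function.* For a large integer $P$, put
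$$\omega=\frac{c_0\sigma}P,\qquad l=\frac{D}{2\sqrt\nu P},\qquad \mu=\frac{\omega}{N\nu l}=\frac{2c_0\sigma}{N\sqrt\nu D}.$$
Let $h$ be continuous on $[0,Pl]$ and $+\infty$ elsewhere, with derivative
$$\dot h(\zeta)=j\omega+\mu(\zeta-jl)\qquad\text{for }jl<\zeta<(j+1)l,\quad 0\le j<P.$$
Since $\mu l\le\omega$, the jumps of $\dot h$ are nonnegative. So $h$ is $\mu$-strongly convex.

Choose $\psi\in C^\infty(\mathbb R^q)$ equal to $(i-1)/(N\nu)$ on a neighborhood of $S_i$, for each $i$. Define
$$f(z)=\Phi(z')+\frac{L-\rho}2\|z'\|^2+\sum_{p=1}^\nu\big(h(z''_p)+\omega\psi(z')z''_p\big).$$
Without the terms containing $\psi$, this function is strongly convex with modulus $\min\{L-\rho,\mu\}$, which does not depend on $P$. The Hessian of those terms tends to zero uniformly on $\mathcal Z$ as $P\to\infty$. We fix $P$ so large that $f$ is convex.

*Step 2: the event.* The sets
$$I_i=\bigcup_{j=0}^{P-1}\Big(j\omega+\frac{(i-1)\omega}{N\nu},\ j\omega+\frac{i\omega}{N\nu}\Big),\qquad i=1,\dots,N,$$
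are disjoint subsets of $(0,\sigma)$, each of length $c_0\sigma/(N\nu)$. So each has $N(0,\sigma^2)$-measure at least $c_0/(5N\nu)$.

Let $\mathcal E$ be the event that $v'\in\mathcal C(S_i)$ and $v''_p\in I_i$ for some $i$ and $p$. Suppose that $v'$ lies in exactly $N'$ of the sets $\mathcal C(S_i)$. By independence, the conditional probability of $\mathcal E$ is at least
$$1-\exp\Big(-\frac{c_0N'}{5N}\Big)\ge\frac{c_0N'}{10N}.$$
Taking expectations proves (23).

*Step 3: the run.* Let $v\in\mathcal E$, with $i$ and $p$ as above. Choose $\bar z'\in S_i$ with $v'+\rho\bar z'\in\partial\Phi(\bar z')$. Let $\bar z''$ minimize $f(\bar z',\cdot)-\langle v'',\cdot\rangle$. Put $\bar\lambda=(v'+L\bar z',v'')$, and let $\mathbf e\in\mathbb R^m$ be the unit vector of the coordinate $z''_p$.

Since $v''_p\in I_i$, the number $\bar z''_p$ lies in the interior of a quadratic piece of $h$. Also $\nabla\psi(\bar z')=0$. Hence, for all small $|t|$,
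$$\bar\lambda+\mu t\mathbf e\in\partial f(\bar z+t\mathbf e),\qquad v-\nabla g(\bar z+t\mathbf e)=\bar\lambda. \tag{25}$$

Consider the equation
$$\frac\mu\beta\varrho=(1-\varrho)\Big(1-\frac{\alpha\theta}{\varrho-b}\Big). \tag{26}$$
Since $\sigma\le\beta D$, we have $2\mu/\beta\le4c_0\le\frac12$. At $\varrho=1$ the left side of (26) is the larger one. At $\varrho=1-2\mu/\beta$ the right side is the larger one, by (22). So (26) has a root $\varrho\in(1-2\mu/\beta,1)$, and $\log(1/\varrho)\le4\mu/\beta$.

For small $t_0>0$ and $k\ge0$, define
$$x^k=z^k=\bar z+t_0\varrho^k\mathbf e,\qquad a^k=\frac{\alpha(1-\varrho)}{\varrho-b}\,t_0\varrho^k\mathbf e,$$
$$y^k=z^k-a^k,\qquad\lambda^k=\bar\lambda+(1-\theta)\beta a^k.$$
We check that this is a run. By (26),
$$\xi^{k+1}=\bar\lambda-\beta(\Delta z^{k+1}+\theta a^k)=\bar\lambda+\mu t_0\varrho^{k+1}\mathbf e.$$
By (25) this vector belongs to $\partial f(z^{k+1})$, so $z^{k+1}$ solves the convex $x$-subproblem. Next, $a^{k+1}=ba^k-\alpha\Delta z^{k+1}$, which gives $\lambda^{k+\frac12}=\bar\lambda+\beta a^{k+1}$. By (25), this is the optimality condition of the strongly convex $y$-subproblem at $y^{k+1}$. The last line of (2) then returns the stated $\lambda^{k+1}$.

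The run is admissible for small $t_0$, and $z^k\to\bar z$. Its residual satisfies
$$r_k\ge\|\xi^k+\nabla g(y^k)-v\|=\mu t_0\varrho^k.$$
Therefore
$$\#\{k\mid r_k>\varepsilon\}\ge\frac{\beta}{4\mu}\log\frac{\mu t_0}\varepsilon-1, \tag{27}$$
which implies (24). The number $t_0$ is restricted only by $R$ and by the distance from $v''_p$ to the boundary of $I_i$. So it can be chosen as a Borel function of $v$. ∎

We can now state the main result of this section. Its second part shows that large complexity is not caused only by rare perturbations or by runs that approach saddle points.

**Theorem 4.3.** *Let $(\alpha,\theta)\in\mathcal D$, $\beta\ge\beta_0L$, $\sigma\le\beta D$ and $1\le q<m$. Use the data (19), and let $W=\mathcal W(2L\mathcal Z_0/\sigma)$.*

(i) *There is a proper closed convex $f$ with domain in $\mathcal Z$, independent of $v$ and $\varepsilon$, such that*
$$\liminf_{\varepsilon\to0}\frac{\mathbb E\,N_\varepsilon}{\log(1/\varepsilon)}\ge\frac{\sqrt{m-q}\,\beta D}{440\,\sigma}\,W.$$

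(ii) *If $\mathcal Z_0$ is a cube $[0,H]^q$ with $H>0$, there is also a proper closed convex $f$ with domain in $\mathcal Z$ for which the following holds with probability at least $c_0/560$. Some admissible run converges to a strict local minimizer of (1) and satisfies*
$$\liminf_{\varepsilon\to0}\frac{\#\{k\mid r_k>\varepsilon\}}{\log(1/\varepsilon)}\ge\frac{\sqrt{m-q}\,\beta D}{2\sigma}\,W^{1/12}.$$

*Proof.* (i) Apply Lemma 4.2 to the sets of Lemma 4.1. By (27) and Fatou's lemma, the lower limit is at least
$$\frac{c_0W}{20eN}\cdot\frac{N\sqrt\nu\beta D}{8c_0\sigma}=\frac{\sqrt\nu\beta D}{160e\,\sigma}\,W,$$
and $160e<440$.

(ii) Put $t=\rho H/\sigma$ and $J=\lceil t\rceil$. By (20) and the formula for boxes, $W\le e(1+t)^q$. Let $\chi$ be the piecewise linear interpolant of $\frac\rho2\zeta^2$ at the points $0,H/J,\dots,H$, with $\chi=+\infty$ outside $[0,H]$. Put $\Phi(z')=\sum_j\chi(z'_j)$.

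At every interpolation point $\zeta$, the set $\partial\chi(\zeta)-\rho\zeta$ contains $[-\frac{\rho H}{2J},\frac{\rho H}{2J}]$. The sets at the two endpoints together cover $\mathbb R$. Hence at least $(J+1)^X$ grid points $z'$ satisfy $v'\in\mathcal C(\{z'\})$, where
$$X=\#\{j\mid |v'_j|\le\rho H/(2J)\}.$$
The variable $X$ is binomial with $q$ trials. Its success probability $p_0$ satisfies $p_0\ge t/(3J)\ge\frac13\min\{t,\frac12\}$.

Suppose first that $qp_0\ge\frac16$. Put $N=\lceil(J+1)^{qp_0/2}\rceil$. Considering $t\ge\frac12$ and $t<\frac12$ separately, we find $\frac{p_0}2\log(J+1)\ge\frac1{12}\log(1+t)$. Thus $N\ge\frac12W^{1/12}$. By the Paley–Zygmund inequality,
$$\mathbb P\big((J+1)^X\ge N\big)\ge\mathbb P(X\ge qp_0/2)\ge\frac14\cdot\frac{qp_0}{1+qp_0}\ge\frac1{28}.$$
Assign the grid points independently and uniformly to sets $S_1,\dots,S_N$. Given $N$ or more points, a fixed $S_i$ receives one of them with probability at least $1-1/e>\frac12$. So some assignment satisfies
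$$\frac1N\sum_{i=1}^N\mathbb P\big(v'\in\mathcal C(S_i)\big)\ge\frac1{56}. \tag{28}$$

Suppose next that $qp_0<\frac16$. Then $qt<\frac12$ and $W\le e^{3/2}$. Take $N=1$ and let $S_1$ be the whole grid. Again $N\ge\frac12W^{1/12}$, and (28) holds.

In both cases, Lemma 4.2 and $c_0\le\frac18$ give the stated probability and rate. It remains to examine the limit $\bar z$. For almost every $v'$, each critical grid point $\bar z'$ satisfies $v'+\rho\bar z'\in\operatorname{int}\partial\Phi(\bar z')$. It is then a strict local minimizer of $\Phi-\frac\rho2\|\cdot\|^2-\langle v',\cdot\rangle$. Since $\psi$ is constant near $\bar z'$, the objective $\varphi_v$ is locally the sum of this function and a strongly convex function of $z''$ minimized at $\bar z''$. So $\bar z$ is a strict local minimizer. ∎

The bounds of Theorems 3.5 and 4.3(i) differ by a factor $O(m^{3/2}/\sqrt{m-q})$, uniformly in $\mathcal Z_0$, $L$, $\beta$, $D$ and $\sigma$ in the stated ranges. This is enough to locate the boundary of polynomial complexity. Take $R=D$ and define
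$$\mathcal S(m,q)=\sup\frac{\mathbb E\,N_\varepsilon}{\log(2+\beta D/\varepsilon)}.$$
The supremum is over $\varepsilon>0$, over sets $\mathcal Z$ of diameter at most $D$, and over problems (1) in which $f$ is convex and $g+\frac12\|\cdot\|_Q^2$ is convex for some $0\preceq Q\preceq LI$ of rank at most $q$. For $q=m$, every $g$ with an $L$-Lipschitz gradient is allowed.

**Corollary 4.4.** *Fix $(\alpha,\theta)\in\mathcal D$, and let $\beta\ge\beta_0L$.*

(i) *For fixed $L,\beta,D$ and $1\le q<m$, we have $\mathcal S(m,q)=\Theta(\sigma^{-(q+1)})$ as $\sigma\to0$.*

(ii) *Let $L,\beta,D,\sigma$ depend on $m$, with $1\le\beta D/\sigma\le m^{O(1)}$. Then, as $m\to\infty$,*
$$\mathcal S(m,m)\le m^{O(1)}\quad\Longleftrightarrow\quad \frac{LD}{\sigma}=O\Big(\frac{\log m}{\sqrt m}\Big).$$

*Proof.* The upper bounds follow from Theorem 3.5 and Corollary 3.6(i) and (ii). For the lower bounds, apply Theorem 4.3(i) to the cube of side $D/(2\sqrt q)$, for which
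$$W=\Big(1+\frac{LD}{\sqrt{2\pi q}\,\sigma}\Big)^q.$$
This proves (i). For (ii), take $q=m-1$. A polynomial bound forces $\log W=O(\log m)$, and hence $LD/(\sqrt q\,\sigma)=O(\log m/m)$. ∎

## 5. The smoothed complexity of the inexact symmetric ADMM

We now allow both subproblems to be solved approximately. An *inexact run with tolerance $\varsigma$* uses the multiplier updates of (2), together with error vectors $e_1^k,e_2^k\in\mathbb R^m$ such that, for $k\ge1$,
$$x^k\in\arg\min_x\big\{L_\beta(x,y^{k-1},\lambda^{k-1})-\beta\langle e_1^k,Ax\rangle\big\},\qquad \nabla_yL_\beta(x^k,y^k,\lambda^{k-\frac12})=\beta e_2^k.$$
For $k\ge2$ we require
$$\|e_1^k\|\le\varsigma\|\Delta z^k\|,\qquad\|e_2^k\|\le\varsigma\|\Delta y^k\|. \tag{29}$$
We add $\beta e_1^k$ to the definition of $\xi^k$, so that $A^T\xi^k\in\partial f(x^k)$ still holds, and we keep (6). The run is admissible if $z^k\in\mathcal Z$ for all $k\ge1$ and $\|a^1\|+\|e_2^1\|\le R$.

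**Remark 5.1.** Let $f$ be convex and let $A$ have full column rank. The relative error criteria of [11, Algorithm 1] provide a subgradient $d_1^k$ of the $x$-subproblem and the gradient $d_2^k$ of the $y$-subproblem, with $\|d_1^k\|^2\le\sigma_1\|\Delta x^k\|^2$ and $\|d_2^k\|^2\le\sigma_2\|\Delta y^k\|^2$. Put $e_1^k=A(A^TA)^{-1}d_1^k/\beta$ and $e_2^k=d_2^k/\beta$. Then (29) holds with
$$\varsigma=\beta^{-1}\max\big\{\sqrt{\sigma_1}/\lambda_{\min}(A^TA),\ \sqrt{\sigma_2}\big\}.$$

**Theorem 5.2.** *For $(\alpha,\theta)\in\mathcal D$ there are positive constants $\beta_1\ge\beta_0$, $\varsigma_0$ and $C$, depending only on $(\alpha,\theta)$, with the following property. If Assumption 3.1 holds with $\beta\ge\beta_1L$, and $\varsigma\le\varsigma_0$, then (17) remains true when $N_\varepsilon$ is defined over all admissible inexact runs with tolerance $\varsigma$.*

*Proof.* The proof of Theorem 3.5 uses the algorithm only through properties (i)–(iv) of Lemma 3.3. We verify them, in the notation of that lemma, with
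$$\bar e=e_2^{k-1},\qquad\delta_k^2=\|a\|^2+\|d\|^2+\|\bar e\|^2.$$

Inequality (8) holds with the new $\xi^k$, so (9) and (i) are unchanged. Both formulas in (10) acquire the term $\beta e_2^j$, and (11) becomes
$$a^k=ba-\alpha d+\bar e+e-e_2^k,\qquad\xi^k=v-\nabla g(y^{k-1})-\beta(d+\theta a-\bar e-e_1^k). \tag{30}$$
Assume $\ell+\varsigma\le\frac12$. From $\Delta y^k=d+a-a^k$ and $\|e-e_2^k\|\le(\ell+\varsigma)\|\Delta y^k\|$, we get $\|\Delta y^k\|=O(\delta_k)$. Hence
$$\|e\|+\|e_1^k\|+\|e_2^k\|=O\big((\ell+\varsigma)\delta_k\big),$$
and (ii) follows.

Repeating the computation (13) with (30) gives a constant $C_3=C_3(\alpha,\theta)$ such that
$$\frac{E_{k-1}-E_k}\beta\ge2\mu_0\big(\delta_k^2-\|\bar e\|^2\big)-C_3\|\bar e\|\delta_k-C_3(\ell+\varsigma)\delta_k^2.$$
Put $\kappa'=2\mu_0+C_3^2/(2\mu_0)$ and $\tilde E_k=E_k+\kappa'\beta\|e_2^k\|^2$. By Young's inequality,
$$\tilde E_{k-1}-\tilde E_k\ge\beta\big(\tfrac32\mu_0-O(\ell+\varsigma)\big)\delta_k^2,\qquad 0\le\tilde E_k-\varphi_v(z^k)=O(\beta\delta_k^2).$$
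So (iii) holds for $\tilde E_k$ when $\ell+\varsigma$ is small.

Finally, let $\Theta_k=\|a^k\|+2\|e_2^k\|$. In an admissible run, (30) gives
$$\Theta_k\le\big(\max\{|b|,\tfrac12\}+O(\ell+\varsigma)\big)\Theta_{k-1}+O(D).$$
For small $\ell+\varsigma$ this yields $\Theta_k=O(R)$, which proves (iv). ∎

Exact runs are also inexact runs, so the lower bounds of Section 4 apply to the inexact method as well.

## 6. Conclusions

For step sizes in $\mathcal D$ and a sufficiently large penalty, we bounded the expected number of iterations of the symmetric ADMM on bounded runs under a Gaussian linear perturbation. The bound is logarithmic in the accuracy, needs no error bound or KL property, and allows small relative errors. Apart from polynomial factors, its coefficient is the Wills functional of $2Q\mathcal Z/\sigma$. Problems with convex $f$ and concave quadratic $g$ attain this coefficient within a factor $O(m^{3/2})$ when $\sigma\le\beta D$.

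Two questions remain open. One is the exact power of $m$. The other is whether a starting point chosen independently of the perturbation gives a substantially smaller complexity.
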